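# Computing the Weisfeiler-Leman Dimension of Graph Neural Network Architectures

Claude

*Autonomous unpublished manuscript*

## Abstract

The limits of a graph neural network (GNN) architecture are usually described by a level of the Weisfeiler-Leman (WL) hierarchy that bounds its separation power. The tensor language of Geerts and Reutter supplies such a level, but does not tell whether a lower one would do. We prove that the optimal level is computable. Our algorithm accepts any finite set of tensor-language layers with rational coefficients, interleaved with learnable MLPs. Its answer covers all depths, widths, weights and graph sizes. We also give a complete benchmark for every level. For instance, an architecture exceeds $2$-WL if and only if, with probability tending to one, it separates the products of a large random graph with the looped rook's graph and the looped Shrikhande graph. Two neighbouring questions are undecidable: whether an architecture attains the full power of a level, and whether it is bounded by a level when its layers may contain a fixed ReLU.

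## 1 Introduction

A GNN architecture prescribes a few kinds of layers and leaves depth, width and weights to its user. What the resulting networks can learn is limited by which graphs, or vertices, they can tell apart.

**Separation power.** Since Xu et al. (2019) and Morris et al. (2019), this limit has been measured against the $k$-dimensional Weisfeiler-Leman tests ($k$-WL). Geerts & Reutter (2022) gave a general method for upper bounds: if the layers can be written in their tensor language $\mathsf{TL}$ with $k+1$ indices, then $k$-WL bounds the architecture. They note that an expression may use more indices than it needs, and they give small treewidth as a sufficient condition for saving some.

Finding the best $k$, which we call the *dimension* of the architecture, has remained a separate problem for each new design. To show that $k$ is too small, one has to invent $k$-WL-equivalent graphs that some network separates. Failing to find them proves nothing. We show that *the dimension of every architecture made of $\mathsf{TL}$ layers and MLPs can be computed.* This requires control over infinitely many pairs of graphs and infinitely many networks.

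**A complete test.** For each $k$ we construct two graphs with loops, $X_k$ and $Y_k$. An architecture exceeds $k$-WL exactly when it separates $X_k\times R$ from $Y_k\times R$ for some graph $R$, and then almost every large $R$ works. For $k=1,2,3$, the two graphs have $6$, $16$ and $160$ vertices each.

**Symbolic refinement.** We then run the architecture on these products for all $R$ at once. We record only which configurations of two tuples receive equal features in *every* $R$, which is a finite amount of information. Our main technical lemma shows that this record, taken after $t$ layers, determines the record after $t+1$ layers exactly. All depths are therefore covered by one finite fixed-point computation.

The method also decides bounds by other yardsticks, such as counting logic with a prescribed number of variables and quantifier rank.

**Related work.** The dimension of a *single* polynomial graph parameter is understood. Such a parameter is a linear combination of homomorphism counts (Lovász, 2012; Curticapean et al., 2017), and its dimension is the largest treewidth occurring in that combination (Neuen, 2024; Seppelt, 2024a; Lanzinger & Barceló, 2024). The equivalence of (a) and (d) in Theorem 4.3 is essentially this known result. It does not yield an algorithm for architectures, which generate infinitely many polynomials.

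Puny et al. (2023), Zhang et al. (2024) and Zhou & Zhang (2024) describe the polynomials or homomorphism counts available to particular families of architectures. When these counts are generated without cancellation, decidability could be derived from the theory of graph grammars (Courcelle, 1990). Negative coefficients and disequalities, however, let isomorphic graphs with different derivations cancel. They occur in Laplacians, subgraph counts and invariant graph networks, and Lemma B.3 is our means of handling them.

Our test graphs are a looped variant of those of Cai et al. (1992). We analyse them with the linear-system argument of Roberson (2022) and the robber strategies of Dawar & Richerby (2007) and Neuen (2024). Seppelt (2024a) links operations on target graphs to minors. The idea of recognising a minor-closed class by two homomorphism counts appears, for $K_{2,t}$-minor-free graphs, in arXiv:2612.19347.

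Existing benchmarks (Abboud et al., 2021; Balcilar et al., 2021; Wang & Zhang, 2024) can refute an upper bound, but do not certify one. Benedikt et al. (2024) study decision problems for networks with given weights. Our undecidability proofs use Hilbert's tenth problem in the manner of Ioannidis & Ramakrishnan (1995).

## 2 Background

Graphs are finite, simple and undirected, with vertex labels $\mathsf{col}:V\to\mathbb R^\ell$ for a fixed $\ell\ge0$. We allow all orders, but only compare graphs of the same order. The *type* of a tuple of vertices records the equalities and adjacencies among its entries and ignores labels. By $k$-WL we mean the stable labelling of graphs or vertices by the folklore test, with the conventions of Geerts & Reutter (2022).

Function-free tensor expressions are given by
$$\varphi::=1\mid \mathbf 1_{x=y}\mid \mathbf 1_{x\ne y}\mid E(x,y)\mid P_i(x)\mid \varphi\cdot\varphi\mid\varphi+\varphi\mid a\cdot\varphi\mid\textstyle\sum_x\varphi .$$
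Here $E$ is the adjacency matrix, $P_i$ is the $i$th label coordinate, $a\in\mathbb R$, and sums range over vertices. We call this language $\mathsf{TL}$ and its $\kappa$-index fragment $\mathsf{TL}_\kappa$. A function of a graph and a tuple is *polynomial* if a $\mathsf{TL}$ expression defines it.

Let $A$ be a finite set of *names*. An *$A$-pattern* is a simple graph $F$ with $A\subseteq V(F)$, no edge inside $A$, and an exponent vector $\alpha(w)\in\mathbb N^\ell$ at each vertex $w$. Patterns are taken up to isomorphisms that fix all names and preserve exponents. For a graph $G$ with $A\subseteq V(G)$, put
$$\hom(F,G)=\sum_h\prod_{w\in V(F)}\mathsf{col}(h(w))^{\alpha(w)},$$
where $h$ ranges over the homomorphisms that fix $A$ pointwise. If $F$ has one name, $\hom(F,G,v)$ is the same sum with the name sent to $v$.

**Fact 2.1.** *Let $k\ge1$ and $r\in\{0,1\}$.*

1. *Two graphs ($r=0$) or vertices ($r=1$) are $k$-WL-equivalent if and only if they agree on all patterns with $r$ names and treewidth at most $k$.*
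2. *The linear combinations of these patterns are exactly the functions defined by $\mathsf{TL}_{k+1}$ expressions with at most $r$ free indices.*

Part 2 is the standard correspondence between indices and tree decompositions. Part 1 is due to Dvořák (2010) and Dell et al. (2018) for unlabelled graphs. The form stated here follows from part 2 and Theorems 4.1 and 4.4 of Geerts & Reutter (2022).

A *reflexive graph* $X$ is an unlabelled graph with a loop at each vertex. Counts into $X$ ignore exponents. For a graph $R$, the product $X\times R$ has vertex set $V(X)\times V(R)$. Two of its vertices are adjacent when both coordinates are, and labels are taken from $R$. The product is a simple graph, and
$$\hom(F,X\times R,(x,v))=\hom(F,X,x)\cdot\hom(F,R,v).\tag{1}$$
The same formula holds without a name.

## 3 Specifying Architectures

A $\mathsf{TL}$ expression describes one computation. To describe an architecture, we leave slots in the expressions for features computed earlier.

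**Syntax.** An *architecture* $\mathcal A$ consists of:

- finitely many *registers* $s$, each with an order $r_s\ge0$;
- an output register $o$ with $r_o\in\{0,1\}$;
- finitely many *rules* $s\leftarrow\varphi$.

In a rule, $\varphi$ is a $\mathsf{TL}$ expression with rational constants and free indices among $x_1,\dots,x_{r_s}$. It may also contain atoms $Z(y_1,\dots,y_{r_{s'}})$, where $Z$ is a *placeholder* attached to some register $s'$. Rules may be recursive. We say that $\mathcal A$ *uses $\kappa$ indices* if its rules mention only $x_1,\dots,x_\kappa$ and all its orders are at most $\kappa$.

**Semantics.** Let $\Omega$ be a class of functions $\mathbb R^p\to\mathbb R$, for all $p$, that can interpolate any values on any finite set of points. ReLU MLPs, polynomials and continuous functions are examples.

The features of depth $0$ in register $s$ are the constant functions of $r_s$-tuples. They form the set $\mathcal N_s^{(0)}$. The set $\mathcal N_s^{(t+1)}$ consists of $\mathcal N_s^{(t)}$ and all functions $g(f_1,\dots,f_p)$ with $g\in\Omega$. Here each $f_i$ either lies in $\mathcal N_s^{(t)}$ or is an *instance* of a rule for $s$. An instance is obtained by replacing each placeholder attached to $s'$ by a member of $\mathcal N_{s'}^{(t)}$. The *networks of depth $t$* are the members of $\mathcal N_o^{(t)}$.

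**Examples.** A graph isomorphism network (Xu et al., 2019) has a register $s$ of order one, with rules $s\leftarrow P_i(x_1)$ and $s\leftarrow\sum_{x_2}E(x_1,x_2)Z(x_2)$. Its readout is $o\leftarrow\sum_{x_1}Z(x_1)$.

A folklore $2$-GNN (Maron et al., 2019b) has a register of order two, updated by $\sum_{x_3}Z(x_1,x_3)Z'(x_3,x_2)$. A subgraph GNN uses $\mathbf 1_{x_1=x_2}$ and $\sum_{x_3}E(x_2,x_3)Z(x_1,x_3)$. An invariant graph network (Maron et al., 2019a) has one rule for each equality pattern. Subgraph counts and polynomial filters are further rules. A fixed depth is modelled by one register per layer.

**On the choice of functions.** The non-polynomial operations in this model are learnable. Theorem 4.5 shows that some such assumption is necessary. The particular learnable class is irrelevant.

**Proposition 3.1.** *The set of pairs separated by the networks of depth $t$ does not depend on $\Omega$.*

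## 4 Separation Power of Architectures

### 4.1 Separation Power

**Definition 1.** Let $\rho(\mathcal A)$ be the set of pairs of graphs ($r_o=0$) or vertices ($r_o=1$) on which all networks of $\mathcal A$ agree. Define $\rho(k\text{-WL})$ likewise. We call $\mathcal A$ *bounded by $k$-WL* if $\rho(k\text{-WL})\subseteq\rho(\mathcal A)$. The *dimension* $\dim\mathcal A$ is the least such $k\ge1$.

If $\mathcal A$ uses $\kappa\ge2$ indices, the results of Geerts & Reutter (2022) give $\dim\mathcal A\le\kappa-1$.

### 4.2 Main Results

All proofs are in the supplementary material.

**Theorem 4.1.** *There is an algorithm that, given an architecture $\mathcal A$ and $k\ge1$, decides whether $\mathcal A$ is bounded by $k$-WL. In particular, $\dim\mathcal A$ is computable.*

*For fixed $k$, the algorithm runs in polynomial time on architectures whose orders are bounded and whose rules are linear combinations of coefficient-free expressions of bounded length.*

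**Test graphs.** Let $\mathcal M_k$ be the set of minor-minimal graphs of treewidth greater than $k$. It is finite and computable from $k$ (Lagergren, 1998). Fix a vertex $u_M$ in each $M\in\mathcal M_k$, and write $E(u)$ for the set of edges at $u$.

The vertices of $X_k$ are the triples $(M,u,a)$ with $M\in\mathcal M_k$, $u\in V(M)$, and $a\in\mathbb F_2^{E(u)}$ of even parity. The vertices of $Y_k$ are the same, except that $a$ has odd parity when $u=u_M$. In both graphs, $(M,u,a)$ and $(M',u',a')$ are adjacent when $M=M'$ and $a,a'$ agree on $E(u)\cap E(u')$.

Both graphs are reflexive. A *fibre* is the set of vertices with given $M$ and $u$. Note that the fibres of distinct non-adjacent vertices of $M$ are completely joined. Let $n_k$ be the common order of the two graphs, and fix a fibre-preserving bijection $\iota:V(X_k)\to V(Y_k)$.

**Proposition 4.2.** *For every graph $F$, we have $\hom(F,X_k)\ge\hom(F,Y_k)$, with equality if and only if $\mathsf{tw}(F)\le k$. If $F$ has one name and $\mathsf{tw}(F)\le k$, then $\hom(F,X_k,x)=\hom(F,Y_k,\iota x)$ for all $x$.*

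A network with $r_o=0$ *passes the test on $R$* if it agrees on $X_k\times R$ and $Y_k\times R$. A network with $r_o=1$ passes if it agrees on $(x,v)$ in $X_k\times R$ and $(\iota x,v)$ in $Y_k\times R$, for all $x$ and $v$.

Let $R_m$ be the random graph $G(m,1/2)$ with independent standard Gaussian labels, and put
$$T=\sum_s 4\,n_k^{2r_s}\,3^{r_s(2r_s-1)} .$$

**Theorem 4.3.** *The following are equivalent.*

- *(a) $\mathcal A$ is bounded by $k$-WL.*
- *(b) All networks of $\mathcal A$ pass the test on all graphs.*
- *(c) All networks of depth $T$ pass the test on all graphs.*
- *(d) When $\Omega$ is the class of polynomials, every network equals a $\mathsf{TL}_{k+1}$ expression on graphs of all orders.*

*If these conditions fail, then some network of depth $T$ fails the test on $R_m$, with probability tending to $1$ as $m\to\infty$.*

The rate of convergence depends on $\mathcal A$. The algorithm of Theorem 4.1 is symbolic and does not use it.

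**Other yardsticks.** A class $\mathcal F$ of unlabelled graphs is *homomorphism distinguishing closed* if, for each $M\notin\mathcal F$, there are two graphs with equal counts from all of $\mathcal F$ and different counts from $M$ (Roberson, 2022). Call an architecture with $r_o=0$ *bounded by $\mathcal F$* if it separates no two graphs that agree on all patterns with underlying graph in $\mathcal F$.

**Theorem 4.4.** *Let $\mathcal F$ be minor-closed and homomorphism distinguishing closed, containing $K_1$ but not all graphs. Then boundedness by $\mathcal F$ is decidable. Moreover, for suitable reflexive test graphs it is equivalent to each of (b) and (c), and the last assertion of Theorem 4.3 holds.*

The theorem applies to graphs with a $k$-pebble forest cover of depth $q$, which govern counting logic with $k$ variables and quantifier rank $q$ (Adler et al., 2025). It also applies to graphs of pathwidth at most $k$ (Seppelt, 2024b), and to planar graphs (Roberson, 2022), which govern quantum isomorphism (Mančinska & Roberson, 2020).

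**Limits of decidability.** Neither the direction of the comparison nor the restriction to learnable non-linearities can be dropped.

**Theorem 4.5.** *For each fixed $k\ge1$, the following problems are undecidable.*

1. *Given an architecture bounded by $k$-WL, is $\rho(\mathcal A)=\rho(k\text{-WL})$?*
2. *Given an architecture whose rules may also apply ReLU, is it bounded by $k$-WL?*

## 5 Consequences for GNNs

***1. Each level of the hierarchy has a complete benchmark.***

We have $\mathcal M_1=\{K_3\}$ and $\mathcal M_2=\{K_4\}$. Apart from loops, $X_1$ is a pair of triangles, $Y_1$ is a hexagon, $X_2$ is the $4\times4$ rook's graph, and $Y_2$ is the Shrikhande graph. The four graphs in $\mathcal M_3$ (Arnborg et al., 1990) give $n_3=160$.

The first two pairs are familiar tests, and in their usual form they are incomplete. For example, counting $5$-cliques exceeds $2$-WL, yet neither the rook's graph nor the Shrikhande graph contains a $5$-clique. By Theorem 4.3, adding loops and multiplying by a random graph repairs this for all architectures.

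***2. Without signs, one fixed pair of graphs suffices.***

Call an architecture *positive* if its rules contain no disequality and no negative constant. Its MLPs remain unrestricted.

**Corollary 5.1.** *A positive architecture that uses $\kappa\ge2$ indices is bounded by $k$-WL if and only if all its networks pass the test on the complete graph $K_\kappa$ with all label coordinates equal to $1$.*

Thus two graphs on $16\kappa$ vertices settle boundedness by $2$-WL for all positive architectures with $\kappa$ indices.

***3. The dimension cannot be read off the layers one at a time.***

Let $c(x)$ count the $4$-cliques containing $x$. Consider a register $s$ of order two and the rules
$$s\leftarrow E(x_1,x_2),\qquad s\leftarrow\sum_{x_3}Z(x_1,x_3)Z'(x_3,x_2),\qquad o\leftarrow\sum_{x_1,x_2}\bigl(c(x_1)-c(x_2)\bigr)Z(x_1,x_2).$$
The feature $\deg(x_1)$ is available in $s$. It produces the output $n\sum_xc(x)\deg(x)-\sum_xc(x)\sum_y\deg(y)$ on graphs of order $n$. The two patterns here are distinct and have treewidth three, so the dimension is $3$.

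Now replace $Z'$ by $Z$. Every rule keeps its number of indices and its treewidth. But all features in $s$ become symmetric, the readout vanishes, and the dimension drops to $1$.

***4. An architecture that exceeds a level does so at bounded depth.***

Further layers may keep adding separation power. Whether they ever lead beyond $k$-WL is settled at depth $T$. This number depends only on $k$ and the orders of the registers, and not on the rules.

## 6 Function Approximation

Geerts & Reutter (2022) call a function a $k$-MPNN if it is definable with $k+1$ indices and function applications. The dimension is also the order needed to imitate an architecture by such networks.

**Corollary 6.1.** *Let $\Omega$ consist of continuous functions. Then $\dim\mathcal A\le k$ if and only if, for every graph order and every compact set of labels, each network of $\mathcal A$ is a uniform limit of $k$-MPNNs. The least such $k$ is therefore computable.*

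## 7 Conclusion

The best Weisfeiler-Leman upper bound for an architecture can be computed from its layer definitions. Whenever a bound fails, one explicit family of graph pairs witnesses the failure. We leave open how large the random factor must be in terms of the size of the architecture. We also leave open which fixed operations, such as means over neighbours, can be added without losing decidability.

# Supplementary Material

## A Details of Section 3

**Proof of Proposition 3.1.** Fix two graphs and restrict all features to their finitely many tuples. We show by induction on $t$ that the restricted sets $\mathcal N_s^{(t)}$ do not depend on $\Omega$. This is clear for $t=0$. If it holds for $t$, the restricted rule instances do not depend on $\Omega$ either. In $g(f_1,\dots,f_p)$, only the values of $g$ at finitely many points matter, and every admissible $\Omega$ realises all choices of these values. ∎

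From now on, $\Omega$ is the class of polynomials unless stated otherwise. All features are then polynomial functions. Moreover, $\mathcal N_s^{(t+1)}$ is the algebra generated by $\mathcal N_s^{(t)}$ and the rule instances. All algebras are real and contain the constants.

## B Details of Section 4

Sections B.1 and B.2 treat normal forms and the test graphs. Section B.3 proves the main lemma, and Section B.4 turns it into a refinement procedure. The theorems are derived in Sections B.5 to B.7.

### B.1 Normal Forms

The two lemmas of this section adapt standard facts about quantum graphs (Lovász, 2012).

Let $Q_A$ be the real vector space with the $A$-patterns as a basis. Multiply patterns by gluing them along $A$ and adding the exponents of the names. A pattern $F$ factors uniquely into unit exponents at names and the components of $F-A$, each taken with its edges to $A$. Hence $Q_A$ is a polynomial ring, and in particular an integral domain.

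The linear extension of $\hom(\cdot,R)$ is an algebra homomorphism $Q_A\to\mathbb R$. An injection $A\to B$ embeds $Q_A$ in $Q_B$, by renaming and adding isolated names with exponent zero.

The *weight* of a vertex in a pattern is its degree plus the sum of its exponents. Multiplication adds the weights of names and leaves the weights of unnamed vertices unchanged.

**Lemma B.1.** *Let $\tau$ be an unlabelled graph on $A$ and let $0\ne q\in Q_A$. For all sufficiently large $m$, some graph $R$ of order $m$ induces $\tau$ on $A$ and has $\hom(q,R)\ne0$.*

*Proof.* Consider only graphs that induce $\tau$ on $A$. Define $\operatorname{inj}$ like $\hom$, but with injective maps. Sorting homomorphisms by their kernels writes $\hom(F,\cdot)$ as $\operatorname{inj}(F,\cdot)$ plus injective counts of patterns with fewer vertices. Any edge that arises between names is decided by $\tau$. So $\hom(q,\cdot)=\sum c_F\operatorname{inj}(F,\cdot)$ with some $c_F\ne0$.

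Among the patterns with $c_F\neq0$, choose $F$ with the fewest vertices, and then with the fewest edges. Let $R$ be the graph of $F$ together with the edges of $\tau$, with indeterminate labels. If $c_{F'}\neq0$, any injective homomorphism $F'\to R$ fixing $A$ is an isomorphism onto the graph of $F$. The monomial $\prod_w\mathsf{col}(w)^{\alpha(w)}$ of $F$ therefore occurs only in the term $F'=F$. So $\hom(q,R)\neq0$ for some choice of labels.

Now add $j$ isolated vertices with label zero. The value becomes a polynomial in $j$ that is non-zero at $j=0$, and hence at all large $j$. ∎

**Lemma B.2.** *Let $f$ be a polynomial function. Let $\bar v$ be a tuple in some graph, with set of entries $A$ and induced unlabelled graph $\tau$. There is a unique $f[\bar v]\in Q_A$ such that $f(R,\bar v)=\hom(f[\bar v],R)$ for all $R$ that induce $\tau$ on $A$. It is computable from an expression for $f$ with rational constants.*

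*Proof.* Replace $\mathbf 1_{x\ne y}$ by $1-\mathbf 1_{x=y}$, rename bound indices apart, and expand into a linear combination of sums of products of atoms. Substitute $\bar v$ for the free indices. Remove equalities by identifying indices, and discard terms that identify distinct names or create a loop. Evaluate edge atoms between names in $\tau$, and merge repeated edges. Each remaining term is a pattern. Uniqueness follows from Lemma B.1. ∎

We call $f[\bar v]$ the *normal form* of $f$ at $\bar v$. By uniqueness, $f\mapsto f[\bar v]$ is an algebra homomorphism and commutes with renaming. Since there are finitely many types of each length, it is decidable whether an expression with rational constants vanishes identically.

### B.2 Proof of Proposition 4.2

First let $F$ be connected. A homomorphism to $X_k$ or $Y_k$ determines a graph $M\in\mathcal M_k$ and a map $\phi:V(F)\to V(M)$. For fixed $M$ and $\phi$, the homomorphisms are the solutions of a linear system over $\mathbb F_2$ in unknowns $a_w\in\mathbb F_2^{E(\phi(w))}$. It has a parity equation for each vertex and agreement equations for each edge.

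The system for $X_k$ is homogeneous, and the system for $Y_k$ has the same left-hand side. So the latter has either equally many solutions or none. This gives the inequality.

Suppose $\mathsf{tw}(F)>k$. Then some $M\in\mathcal M_k$ is a minor of $F$. As $F$ is connected, the branch sets can be chosen to partition $V(F)$. Let $\phi$ send each branch set to its vertex. A solution for $Y_k$ would be constant on each branch set and consistent along every edge of $M$. It would define a subgraph of $M$ with exactly one vertex of odd degree, which is impossible. The inequality is therefore strict.

Suppose $\mathsf{tw}(F)\le k$, and fix any $M$ and $\phi$. Since $\mathsf{tw}(M)>k$, the graph $M$ has a haven of order $k+2$ (Seymour & Thomas, 1993). That is, each $W\subseteq V(M)$ with $|W|\le k+1$ is assigned a component $\mathsf h(W)$ of $M-W$, and $W\subseteq W'$ implies $\mathsf h(W')\subseteq\mathsf h(W)$.

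Take a rooted tree decomposition $(B_t)_t$ of $F$ of width at most $k$, and choose $z_t\in\mathsf h(\phi(B_t))$. We define vectors $\omega_t\in\mathbb F_2^{E(M)}$ with boundary $u_M+z_t$. At the root, take a path between these two vertices. For a child $t'$ of $t$, add to $\omega_t$ a path from $z_t$ to $z_{t'}$ inside $\mathsf h(\phi(B_t\cap B_{t'}))$.

For $w\in B_t$, let $a_w$ be the restriction of $\omega_t$ to $E(\phi(w))$. The added paths avoid $\phi(B_t\cap B_{t'})$, so $a_w$ does not depend on $t$. It has the right parity because $z_t\ne\phi(w)$. Adjacent vertices share a bag, so their vectors agree. Thus the system for $Y_k$ is solvable for every $M$ and $\phi$, and equality holds.

For general $F$, the counts multiply over components. Every factor is positive because the targets have loops. The first assertion follows.

Finally, let $F$ have one name and treewidth at most $k$. We have shown that equally many homomorphisms send the name into corresponding fibres of $X_k$ and $Y_k$. Each $M\in\mathcal M_k$ is $2$-connected, since treewidth is attained on a block. So any two edges at a vertex lie on a common cycle. Adding a cycle of $M$ to all vectors $a$ over $M$ is an automorphism of both test graphs, and these automorphisms generate a group that is transitive on each fibre over $M$. The rooted counts are therefore constant on fibres, which proves the second assertion. ∎

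### B.3 Generic Equivalence

Fix $r\ge0$ and a finite set $I$ of *tags*. A *site* of a graph $R$ is a pair $p=(i,\bar v)\in I\times V(R)^r$. A function of one or several sites is polynomial if it is so for each fixed choice of tags. The type of a sequence of sites consists of their tags and the type of their concatenated tuples.

Let $S$ be an algebra of polynomial functions on sites. For sites of the same graph $R$, define
$$p\sim_Sp'\iff f[p]=f[p']\text{ in }Q_{V(R)}\text{ for all }f\in S.$$
This is an equivalence relation. By Lemma B.2, it holds exactly when every $f\in S$ agrees on every pair of sites, in every graph, that has the same type as $(p,p')$.

Let $\Theta(S)$ be the finite set of pair types for which this holds. The indicator $e_S(p,p')$ of $\sim_S$ has a summation-free expression, which can be written down from $\Theta(S)$.

On a given graph, $S$ may separate fewer sites than $\sim_S$ does. For example, let $S$ consist of the polynomials in the degree. Then $\sim_S$ is equality, although every graph with at least two vertices has two vertices of equal degree. The next lemma shows that such coincidences have no effect on identities.

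**Lemma B.3.** *Let $C(\bar u,p)$ be a polynomial function of a tuple $\bar u$ and a site $p$. The following are equivalent.*

1. *$\sum_pC(\bar u,p)f(p)=0$ for all $f\in S$, all graphs and all $\bar u$.*
2. *$\sum_pC(\bar u,p)\,e_S(p,p')=0$ for all graphs, all $\bar u$ and all sites $p'$.*

*Proof.* Statement 2 implies statement 1 because members of $S$ are constant on $\sim_S$-classes. Assume statement 1. The idea is to apply it to high powers of one function. The vertices on which that function depends then acquire large weight, so they remain recognisable after being summed out.

For each pair type outside $\Theta(S)$, the functions with $f[p]=f[p']$ form a proper subspace of $S$. Finitely many proper subspaces do not cover $S$. We can therefore fix $f\in S$ such that $p\sim_Sp'$ if and only if $f[p]=f[p']$.

Fix a tuple $\bar u$, its set of entries $U$, and an unlabelled graph $\tau$ on $U$. Let $R$ range over the graphs that induce $\tau$ on $U$.

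*Step 1: grouping sites by support.* The *support* of $p$ is the set of names outside $U$ that have positive weight in some pattern of $f[p]$. It has at most $r$ elements.

For $0\le a\le r$, let $B_a=\{b_1,\dots,b_a\}$ be new names. Let $\Gamma_a\subseteq Q_{U\cup B_a}$ consist of the elements obtained from some $f[p]$ by renaming its support bijectively to $B_a$. The remaining names outside $U$ have weight zero and are dropped. The set $\Gamma_a$ is finite, as $(\bar u,p)$ has finitely many types.

For $g\in\Gamma_a$ and an injection $\beta:B_a\to V(R)\setminus U$, put
$$C_g(\bar u,\beta)=\sum_{p:\ f[p]=\beta(g)}C(\bar u,p).$$
The summation condition depends only on the type of $(\bar u,\beta,p)$, so $C_g$ is a polynomial function. Every sum in statement 2 is a value of some $C_g$. Suppose that some $C_g$ does not vanish identically, and let $a$ be maximal such that this happens for some $g\in\Gamma_a$.

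For $a'\le a$, $j\ge0$ and an injection $\beta$ defined on $B_{a'}$, put
$$\Phi_{a',j}(\bar u,\beta)=\sum_{g\in\Gamma_{a'}}C_g(\bar u,\beta)\hom(\beta(g),R)^j .$$
This is the sum of $C(\bar u,p)f(p)^j$ over the sites whose support is the image of $\beta$. In particular, it depends only on that image. Applying statement 1 to $f^j$ and using the maximality of $a$ gives
$$\sum_{a'\le a}\frac1{a'!}\sum_\beta\Phi_{a',j}(\bar u,\beta)=0.\tag{2}$$

A *new pair* is a two-element subset of $U\cup B_{a'}$ that is not contained in $U$. For a set $\sigma$ of new pairs, let $c_{g,\sigma}$ be the normal form of $C_g$ when the names induce the graph $\tau\cup\sigma$. The corresponding normal form of $\Phi_{a',j}$ is
$$H^{a'}_{\sigma,j}=\sum_{g\in\Gamma_{a'}}c_{g,\sigma}\,g^j.$$
Let $D$ bound the weights of the unnamed vertices in all $g$ and all $c_{g,\sigma}$. Then $D$ also bounds these weights in $H^{a'}_{\sigma,j}$, for every $j$. Call a vertex *heavy* if its weight exceeds $D$.

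*Step 2: no pattern of $H^a_{\sigma,j}$ has all of $b_1,\dots,b_a$ heavy.* We compute the normal form of the left side of (2), which is zero by Lemma B.1. The sum over injections $\beta$ equals the sum, over all values of $b_1,\dots,b_{a'}$, of
$$\prod_{yz}(1-\mathbf 1_{y=z})\cdot\sum_\sigma\ \prod_{yz\in\sigma}E(y,z)\prod_{yz\notin\sigma}\bigl(1-E(y,z)\bigr)\,H^{a'}_{\sigma,j}.$$
Here $yz$ ranges over new pairs, and patterns are read as expressions with their names as free indices.

Multiply this out. Identifying names does not increase the weight of an unnamed vertex. So in each resulting $U$-pattern, the heavy vertices outside $U$ all come from $B_{a'}$. A pattern with exactly $a$ such vertices can therefore arise only from $a'=a$ and from the term $1$ of the first product.

Up to the factor $1/a!$, that contribution is obtained by forgetting the names $B_a$ in
$$W_j=\sum_\eta\eta\cdot H'_{\eta,j},\qquad\text{where}\quad H'_{\eta,j}=\sum_{\sigma\subseteq\eta}(-1)^{|\eta\setminus\sigma|}H^a_{\sigma,j}.$$
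Here $\eta$ ranges over sets of new pairs, and $\eta\cdot F$ is $F$ with the edges $\eta$ added. Distinct pairs $(\eta,F)$ give distinct named graphs. Since $\Phi_{a,j}$ depends only on the image of $\beta$, uniqueness of normal forms shows that $W_j$ is invariant under permutations of $B_a$.

Suppose that $F$ occurs in $H'_{\eta,j}$ with all $b_i$ heavy. Consider any graph of $W_j$ that becomes isomorphic to $\eta\cdot F$ once the names $B_a$ are forgotten. The isomorphism fixes $U$ and preserves weights, so it maps $B_a$ onto $B_a$. The two graphs thus differ by a permutation of $B_a$, and they have the same coefficient in $W_j$. These terms cannot cancel, which contradicts (2).

So no $H'_{\eta,j}$ contains such a pattern. Neither does $H^a_{\sigma,j}=\sum_{\eta\subseteq\sigma}H'_{\eta,j}$.

*Step 3: high powers do contain such patterns.* Choose $g_0\in\Gamma_a$ and $\sigma$ with $c_{g_0,\sigma}\ne0$. Write
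$$\prod_{g\in\Gamma_a\setminus\{g_0\}}(\zeta-g)=\sum_i\lambda_i\zeta^i,\qquad\lambda_i\in Q_{U\cup B_a}.$$
For all $j\ge 0$,
$$\sum_i\lambda_iH^a_{\sigma,j+i}=Pg_0^j,\qquad\text{where}\quad P=c_{g_0,\sigma}\prod_{g\ne g_0}(g_0-g)\ne0 .$$
If $a=0$, Step 2 says that all $H^a_{\sigma,j}$ vanish, and $j=0$ gives a contradiction.

Let $a\ge1$. The $\lambda_i$ do not depend on $j$. By Step 2, there is therefore an $N\ge1$ such that, for all $j$, every pattern of $Pg_0^j$ has some $b_i$ of weight below $N$.

Embed $Q_{U\cup B_a}$ in the integral domain $Q_{U\cup B_a}[\xi_1,\dots,\xi_a]$ by the ring homomorphism $F\mapsto F\prod_i\xi_i^{\text{weight of }b_i}$. The operator $\partial=\prod_i(\partial/\partial\xi_i)^N$ then annihilates $Pg_0^j$ for every $j$. On the other hand, for $j\ge aN$ the Leibniz rule gives
$$\partial(Pg_0^j)=g_0^{\,j-aN}L(j),$$
where $L$ is a polynomial in $j$ whose coefficient of $j^{aN}$ is $P\prod_i(\partial g_0/\partial\xi_i)^N$. This coefficient is non-zero, because each $b_i$ has positive weight in some pattern of $g_0$. So $L$ has only finitely many integer roots. As $g_0\neq0$, this is a contradiction. ∎

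### B.4 Symbolic Refinement

We first make the rules multilinear, without changing the span of their instances and hence without changing any $\mathcal N_s^{(t)}$.

Expand a rule, and group its terms by the number of occurrences of each placeholder. Features can be rescaled independently, so the span of the instances of the rule is the sum of the spans for the groups. We treat each group as a rule.

If $Z$ occurs $d>1$ times in each term, substitute $Z_1+\dots+Z_d$ for $Z$ and keep the terms linear in every $Z_i$. By the same scaling argument, the new instances lie in the old span. Setting all $Z_i=Z$ gives back $d!$ times the old rule, so the spans are equal.

The instances of each rule now have the form
$$\sum_{\bar y_1,\dots,\bar y_d}\Lambda(\bar x,\bar y_1,\dots,\bar y_d)\prod_{i=1}^df_i(\bar y_i),\qquad d\ge0,$$
where the $f_i$ range independently over the features of certain registers $s_i$. The expression $\Lambda$ is obtained by replacing the $i$th placeholder atom with equalities between its arguments and the fresh indices $\bar y_i$.

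Now fix any reflexive graphs $X$ and $Y$. Give register $s$ the tag set $V(X)^{r_s}\sqcup V(Y)^{r_s}$, which has two elements when $r_s=0$. A site of $R$ is then the same thing as an $r_s$-tuple of $X\times R$ or of $Y\times R$.

Every polynomial function of tuples translates effectively into a polynomial function of sites. An edge or equality atom becomes the same atom on $R$, times a constant determined by the tags. Labels come from $R$. A summation over the product becomes a finite sum of summations over $R$. We translate $\Lambda$ in the same way, setting it to zero unless all its arguments belong to the same product.

Let $S_s^{(t)}$ be the algebra obtained from $\mathcal N_s^{(t)}$. Put $\Theta_s^{(t)}=\Theta(S_s^{(t)})$ and $\Theta^{(t)}=(\Theta_s^{(t)})_s$. Each $\Theta_s^{(0)}$ contains all pair types.

**Lemma B.4.** *There is a map $\Psi$, computable from $\mathcal A$, $X$ and $Y$, such that $\Theta^{(t+1)}=\Psi(\Theta^{(t)})$ for all $t$.*

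*Proof.* The algebra $S_s^{(t+1)}$ is generated by $S_s^{(t)}$ and the rule instances. So a pair type $\theta$ lies in $\Theta_s^{(t+1)}$ exactly when it lies in $\Theta_s^{(t)}$ and the identity
$$\mathbf 1_\theta(p,p')\sum_{p_1,\dots,p_d}\bigl(\Lambda(p,p_1,\dots,p_d)-\Lambda(p',p_1,\dots,p_d)\bigr)\prod_if_i(p_i)=0\tag{3}$$
holds for every rule for $s$ and all $f_i\in S_{s_i}^{(t)}$. Here $\mathbf 1_\theta$ is the indicator of the type $\theta$.

Apply Lemma B.3 for $i=1,\dots,d$ in turn, each time replacing $f_i(p_i)$ by $e_{S_{s_i}^{(t)}}(p_i,p_i')$. In the $i$th application, $\bar u$ consists of the tuples of $p,p',p_1',\dots,p'_{i-1}$. The lemma is applied separately for each choice of their tags and of $f_{i+1},\dots,f_d$. It follows that (3), for all choices of the $f_i$, is equivalent to the single identity
$$\mathbf 1_\theta(p,p')\sum_{p_1,\dots,p_d}\bigl(\Lambda(p,p_1,\dots,p_d)-\Lambda(p',p_1,\dots,p_d)\bigr)\prod_ie_{S_{s_i}^{(t)}}(p_i,p_i')=0.\tag{4}$$
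For each choice of tags, the left side is an expression with rational constants that is determined by the rule, $\theta$ and $\Theta^{(t)}$. Lemma B.2 decides whether it vanishes. ∎

### B.5 Proof of Theorems 4.1 and 4.3

Take $X=X_k$ and $Y=Y_k$.

*(a) implies (b).* By (1) and Proposition 4.2, the two members of each test pair agree on all patterns of treewidth at most $k$. They are $k$-WL-equivalent by Fact 2.1.

*(b) implies (d).* We treat $r_o=1$. For $r_o=0$, omit $x$ and $v$. A single vertex has only one type, so a network $f$ has a single normal form $\sum_Fc_FF$. Put
$$\delta_x(F)=\hom(F,X,x)-\hom(F,Y,\iota x),\qquad q_x=\sum_Fc_F\,\delta_x(F)\,F .$$
By (1),
$$f(X\times R,(x,v))-f(Y\times R,(\iota x,v))=\hom(q_x,R,v).\tag{5}$$
If $f$ passes the test on all graphs, Lemma B.1 gives $q_x=0$ for all $x$. When $\mathsf{tw}(F)>k$, Proposition 4.2 gives $\sum_x\delta_x(F)>0$, and so $c_F=0$. Fact 2.1 now gives (d).

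*(d) implies (a).* This follows from Fact 2.1 and Proposition 3.1.

*(b) is equivalent to (c).* All networks of depth $t$ pass the test on all graphs exactly when $\Theta_o^{(t)}$ contains the types of the test pairs. Register $s$ has $2n_k^{r_s}$ tags, and a $2r_s$-tuple has at most $3^{r_s(2r_s-1)}$ types. So there are at most $T$ pair types in total.

The sequence $\Theta^{(t)}$ decreases. By Lemma B.4, it is constant from its first repetition onwards. Hence $\Theta^{(t)}=\Theta^{(T)}$ for all $t\ge T$.

*The algorithm.* Compute $\mathcal M_k$, $X_k$ and $Y_k$. Iterate $\Psi$ until it stabilises, and check whether the types of the test pairs remain. To compute $\dim\mathcal A$, try $k=1,2,\dots$ until the answer is positive.

Under the restrictions in Theorem 4.1, $T$ is linear in the number of registers. Multilinearisation enlarges the rules by a bounded factor. Each identity (4) involves boundedly many tags, types and indices, and each term of a rule contributes boundedly many terms of bounded size to its normal forms. The running time is therefore polynomial.

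*Random graphs.* We use the polynomial Littlewood-Offord theorem (Razborov & Viola, 2013; Meka et al., 2016). For each $d\geq1$ there is a function $\varepsilon_d(N)\to0$ with the following property. Suppose a real multilinear polynomial of degree $d$ has $N$ monomials of degree $d$ with non-zero coefficients and pairwise disjoint variables. Then it vanishes at independent uniform signs with probability at most $\varepsilon_d(N)$.

If (c) fails, some network of depth $T$ has $q_x\ne0$ for some $x$. Fix a vertex $v$ of $R_m$. Write (5) as a multilinear polynomial in the $\pm1$ edge variables, with coefficients that are polynomials in the labels. By Lemma B.1, it is non-zero for large $m$. Its degree $d$ is bounded independently of $m$.

If $d=0$, it is a non-zero polynomial in the labels, so it is almost surely non-zero. Otherwise, take a monomial of degree $d$ with non-zero coefficient. Permutations of the vertices that fix $v$ produce $\lfloor(m-1)/2d\rfloor$ such monomials with disjoint variables. Almost surely, none of their coefficients vanishes at the chosen labels. Condition on the labels and apply the cited theorem. ∎

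### B.6 Proof of Theorem 4.4

It suffices to find reflexive graphs $X$ and $Y$ such that $\hom(F,X)=\hom(F,Y)$ exactly for $F\in\mathcal F$. They have the same order because $K_1\in\mathcal F$. Section B.5 then applies, with (d) replaced by the statement that every polynomial network is a combination of patterns from $\mathcal F$.

Counts multiply over disjoint unions, so the homomorphism distinguishing closed class $\mathcal F$ is closed under them. Its excluded minors are thus connected, and there are finitely many (Robertson & Seymour, 2004).

For an excluded minor $M$, choose graphs $G$ and $H$ that agree on $\mathcal F$ and differ on $M$. Using categorical products, put
$$G'=(G\times G)\sqcup(H\times H),\qquad H'=(G\times H)\sqcup(G\times H).$$
For connected $F$,
$$\hom(F,G')-\hom(F,H')=\bigl(\hom(F,G)-\hom(F,H)\bigr)^2.$$
So $\hom(F,G')\ge\hom(F,H')$ for all $F$, with equality on $\mathcal F$ and strict inequality for $M$.

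Define a reflexive graph $X_M$ on $V(M)\times V(G')$. Make $(u,x)$ and $(u',x')$ adjacent in each of the following cases:

- $u=u'$ and $x=x'$;
- $uu'\in E(M)$ and $xx'\in E(G')$;
- $u\ne u'$ and $uu'\notin E(M)$.

Define $Y_M$ from $H'$ in the same way. Then
$$\hom(F,X_M)=\sum_{\phi:V(F)\to V(M)}\hom(F_\phi,G'),$$
and likewise for $Y_M$. Here $F_\phi$ is the minor of $F$ obtained by contracting the edges whose ends have equal images, and deleting the edges whose ends have distinct non-adjacent images.

Hence $\hom(F,X_M)\ge\hom(F,Y_M)$, with equality for $F\in\mathcal F$. If $F$ is connected and has $M$ as a minor, then some $F_\phi$ equals $M$, and the inequality is strict.

Let $X$ and $Y$ be the disjoint unions of the $X_M$ and of the $Y_M$. They have the required property for connected $F$. All counts into them are positive, so multiplying over components extends it to all $F$. ∎

### B.7 Proof of Theorem 4.5

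It is undecidable whether a polynomial $\pi\in\mathbb Z[z_1,\dots,z_d]$ has an integer zero (Matiyasevich, 1970).

By Newton interpolation, choose integer-valued polynomials $h_1,\dots,h_d$ such that $h_i(2i)=1$, $h_i(2i+1)=-1$, and $h_i$ vanishes on the rest of $\{0,\dots,2d+1\}$. Put $y_i(G)=\sum_vh_i(\deg v)$. The vector $y(G)$ is integral, definable in $\mathsf{TL}_2$ with rational constants, and additive over disjoint unions. Stars with $2i$ and $2i+1$ leaves give plus and minus the $i$th unit vector. So forests of stars realise every vector in $\mathbb Z^d$.

*Part 1.* Take a register of order $k+1$. Its rules are all atoms in $x_1,\dots,x_{k+1}$ and all sums $\sum_{x_i}Z(x_1,\dots,x_{k+1})$. Add a register $s$ of order zero that sums $Z$ over all tuples. By Fact 2.1, the features of $s$ have exactly the separation power of $k$-WL.

Let the output register have order zero and the single rule $o\leftarrow\pi(y)\cdot Z'$, with $Z'$ attached to $s$. This architecture is bounded by $k$-WL.

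If $\pi$ has no integer zero, the networks $\pi(y)$ and $\pi(y)f$ determine each feature $f$ of $s$. So the architecture matches $k$-WL. If $\pi$ has an integer zero, choose a graph $G$ with $\pi(y(G))=0$. All instances of the output rule vanish on $G\sqcup K_2$ and on $G\sqcup 2K_1$. No network separates these graphs, although $1$-WL does.

*Part 2.* Take the single rule
$$o\leftarrow\mathrm{ReLU}\bigl(1-\pi(y)^2\bigr)\cdot\hom(K_{k+2},\cdot).$$
If $\pi$ has no integer zero, all networks are constant.

Otherwise, start from $X_k\times K_{k+2}$ and $Y_k\times K_{k+2}$. By (1) and Proposition 4.2, they are $k$-WL-equivalent and have different counts from $K_{k+2}$. In particular, they have the same vector $y$. Add to both a forest of stars that moves $y$ to a zero of $\pi$. Counts of connected patterns are additive, so the graphs remain $k$-WL-equivalent. The rule now separates them. ∎

## C Details of Sections 5 and 6

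**Proof of Corollary 5.1.** One direction is part of Theorem 4.3. For the other, suppose that $\mathcal A$ is not bounded by $k$-WL. Then some polynomial network has $c_{F_0}\ne0$ for a pattern $F_0$ of treewidth greater than $k$.

Regard the initial constants of this network and the coefficients of its functions $g$ as parameters. The coefficient $c_{F_0}$ is a non-zero polynomial in them, so it is non-zero for some choice of positive parameters. Since $\mathcal A$ is positive, all $c_F$ are non-negative for that choice.

The network lies in $\mathsf{TL}_\kappa$. So $F_0$ has treewidth at most $\kappa-1$ and is $\kappa$-colourable. Take $R=K_\kappa$ in (5), and sum over $x$ if $r_o=1$. By Proposition 4.2, every pattern contributes a non-negative amount and $F_0$ contributes a positive amount. The network therefore fails the test. ∎

**Proof of Corollary 6.1.** Fix a graph order and a compact set of labels. By induction on depth, every feature is a uniform limit of polynomial features of the same register. Indeed, rule instances depend continuously on the substituted features. Moreover, each $g\in\Omega$ is uniformly continuous, and uniformly approximable by polynomials, on a compact neighbourhood of the range of its arguments. If $\dim\mathcal A\le k$, the polynomial networks are $k$-MPNNs by Theorem 4.3(d).

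Conversely, suppose that a network differs by $\delta>0$ on a $k$-WL-equivalent pair. Every $k$-MPNN agrees on that pair, and so has error at least $\delta/2$ on one of its members. ∎
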